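# Ensembles of Sequencing Depths for Estimating Information Divergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** In single-cell sequencing, a draw from a distribution is seen only through noisy reads, and each read has a cost. We ask how well a smooth $f$-divergence between two such hidden distributions can be estimated from an expected total of $n$ reads. The depth of each cell is fixed in advance, and its number of reads is Poisson. We assume that the likelihood ratio is bounded and has Hölder smoothness $s>d/4$, where $d$ bounds the covering dimension of the support. For $s\ne 1+d/4$ and generators with $g''(1)\neq0$, the minimax mean squared error over all such designs and all estimators is of exact order
$$n^{-1}+n^{-8s/(4s+d+4)}.$$
At $s=1+d/4$ our bounds agree up to a logarithmic factor. Undersampling therefore raises the classical threshold $d/4$ for the parametric rate by exactly one derivative. The estimator uses neither the support nor the noise law. It requires only unbiased reads with a bounded second moment, and the distributions need not have densities. An ensemble of depths is necessary. The best single depth gives error of order $(n\ln n)^{-2s/(2s+1)}$, and no bounded number of depths gives the parametric rate at any finite smoothness.

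## I. Introduction

An $f$-divergence measures the separation of two probability distributions $P$ and $Q$ through their likelihood ratio $r=dP/dQ$:
$$G(P,Q)=\int g(r)\,dQ. \tag{1}$$
Examples are the Kullback–Leibler divergence, the Rényi-$\alpha$ integral, and the Henze–Penrose divergence, which bounds the Bayes error of classification [2]. Moon, Sricharan, Greenewald and Hero [1] proposed an ensemble of kernel plug-in estimators that reaches the parametric mean squared error (MSE) rate for sufficiently smooth densities, without using the boundary of the support. They applied it to bound the Bayes error between cell types in single-cell RNA sequencing data.

That application lies outside their theory. A sequencer does not report the expression profile of a cell. It reports a limited number of reads drawn from that profile. In [1] the profiles are first imputed [3] and then treated as data. This leaves open whether the divergence between the true profiles can be estimated at the parametric rate, and how a budget of reads should be spent. Shallow sequencing reaches many cells but blurs each of them, while deep sequencing reaches few.

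We answer both questions for smooth $g$, bounded likelihood ratios of smoothness $s>d/4$, and depths chosen before the experiment. Our lower bounds assume $g''(1)\ne0$, which holds for all of the examples above ($\alpha\ne0,1$).

1. We determine the best MSE attainable with $n$ reads. It is of order $1/n$ when $s>1+d/4$, and of order $n^{-8s/(4s+d+4)}$ when $d/4<s<1+d/4$. At $s=1+d/4$ a gap of $(\ln n)^4$ remains.
2. We construct an estimator with these rates that knows neither the support nor the read distribution. No regularity of the boundary or of $Q$ is needed.
3. We find the exact rate of the best design with one depth, and show that every design with a bounded number of depths misses the parametric rate by a power of $n$. Thus the ensemble must be built into the experiment.

### A. Related Work

Smoothness is measured as follows.

**Definition 1 (Hölder class).** Let $s>0$ and $k=\lceil s\rceil-1$. The Hölder norm of a function on $[-2,2]^p$ is the largest of the sup norms of its derivatives of order at most $k$ and the $(s-k)$-Hölder seminorms of its derivatives of order $k$. The class $\Sigma(s,K_H)$ consists of the real functions with norm at most $K_H$.

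For noiseless samples from smooth densities on a known domain, the threshold for the parametric rate is $s=d/4$ [4], [5]. Efficient nearest neighbor estimators are given in [6]. Nguyen, Wainwright and Jordan [7], and recently Holzmann and Meister [8], impose smoothness on the ratio alone and obtain the parametric rate for the Kullback–Leibler divergence when $s>d/2$. None of these works allows measurement noise.

The closest result with noise is due to Butucea [9]. It concerns $\int f^2$ for a smooth univariate density under known additive noise. If the characteristic function of the noise decays like $|\omega|^{-\beta}$, the threshold is $\beta+1/4$. Our exponent shows that an optimally allocated read budget behaves like the case $\beta=1$. Here, however, the functional is not quadratic, the noise law is unknown, and $Q$ may be singular.

For binomial observations at a common depth $t$, the resolution $(t\ln N)^{-1/2}$ appears in the estimation of the mixing distribution [10]. Zhang, Ntranos and Tse [11] optimize a common sequencing depth for a range of gene-level quantities. Combining many cheap observations with a few accurate ones is the principle of multilevel Monte Carlo [12], [13]. Those methods estimate the expectation of a given function. The integrand in (1) is unknown and must be learned from the same reads, which accounts for the term $d/4$ in our threshold.

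Our construction borrows several devices:

- the Poisson product estimator of an exponential [14];
- least squares fitting of density ratios [15] and averaged stochastic approximation [16];
- the pairing of two independent undersmoothed fits [17];
- the Helffer–Sjöstrand formula [18], which takes the place of the integral representation that Bach [19] uses for operator convex generators.

Kong and Valiant [20] use a related unbiased polynomial substitute for an inverse covariance matrix.

### B. Organization and Notation

Section II gives the model and the rates for designs with few depths. Section III gives the optimal rate and the ensemble estimator. Section IV treats bounds on the Bayes error. Proofs are in the appendices.

The ambient dimension is $p$ and the dimension of the support is $d\le p$. Both are fixed. Positive constants $c$ and $C$ may depend on $p$, on $g$, and on the parameters in the assumptions below. We write $a\asymp b$ if $cb\le a\le Cb$. Rates are stated for sufficiently large $n$ or $N$. Euclidean norms are written $|\cdot|$. The symbol $\|\cdot\|$ denotes the $L^2(Q)$ norm of a function or the operator norm of a linear map.

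## II. The Read Model and Designs with Few Depths

### A. The Read Model

A *cell* has a hidden state $\mathbf X\in\mathbb R^p$ drawn from $P$ or from $Q$, and we know which. Sequencing it at *depth* $t>0$ produces reads $\mathbf W_1,\dots,\mathbf W_{\mathbf M}\in\mathbb R^p$, where $\mathbf M\sim\mathrm{Poisson}(t)$ is independent of the cell. Different cells are independent. We assume:

- $(\mathcal A.0)$ Given $\mathbf X=x$, the reads are i.i.d. with $\mathbb E\mathbf W=x$ and $\mathbb E|\mathbf W|^2\le1$. Their law is unknown and may depend on $x$ and on the population. In particular, $|\mathbf X|\le1$.
- $(\mathcal A.1)$ $dP=r\,dQ$, with $\epsilon_0\le r\le\epsilon_\infty$ on the support $\mathcal S$ of $Q$. Here $0\le\epsilon_0<1<\epsilon_\infty$.
- $(\mathcal A.2)$ $r$ is the restriction of a member of $\Sigma(s,K_H)$, where $K_H>1$.
- $(\mathcal A.3)$ For each $\delta\le1$, at most $K_S\delta^{-d}$ balls of radius $\delta$ are needed to cover $\mathcal S$. Here $d\in\{1,\dots,p\}$ and $K_S\ge1$.
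- $(\mathcal A.4)$ $g$ has $\lceil 2s\rceil+7$ continuous derivatives on $[\epsilon_0,\epsilon_\infty]$.

When $d=p$ and $K_S=3^p$, assumption $\mathcal A.3$ is no restriction. Assumption $\mathcal A.4$ covers the usual smooth divergences when $\epsilon_0>0$. It excludes total variation.

The main example of $\mathcal A.0$ is the *sequencing model*. There $x_k$ is the fraction of the transcripts of a cell that come from gene $k$. A read equals the basis vector $e_k$ with probability $x_k$, and equals $0$ if it comes from none of the $p$ genes under study. The gene counts are then independent $\mathrm{Poisson}(tx_k)$ variables. Repeated measurements with unknown heteroscedastic errors are another example.

A *design* $\mathcal D$ is a finite list of depths for each population, fixed in advance. Its *cost* is the sum of the depths, which is the expected number of reads. Let
$$\mathcal M(\mathcal D)=\inf_{\hat{\mathbf G}}\ \sup\ \mathbb E\big[(\hat{\mathbf G}-G(P,Q))^2\big],$$
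where the supremum is over all distributions and read laws satisfying $\mathcal A.0$–$\mathcal A.3$.

Assumptions $\mathcal A.0$–$\mathcal A.4$ are in force in every theorem. All of our lower bounds already hold in the sequencing model with $Q$ known and uniform on a $d$-dimensional cube.

### B. Convergence Rates

**Theorem 1.** *Let $s>d/4$ and $g''(1)\ne0$, and fix $\varepsilon>0$. If $\mathcal D$ has $N$ cells from each population, all at depth $t\ge N^\varepsilon$, then*
$$\mathcal M(\mathcal D)\asymp \frac1N+\frac1{(t\ln N)^{2s}},$$
*with constants that also depend on $\varepsilon$. The infimum of $\mathcal M(\mathcal D)$ over designs with a single depth and cost at most $n$ is of order $(n\ln n)^{-2s/(2s+1)}$.*

Thus a common depth of order $N^{1/(2s)}/\ln N$ is needed for $N$ cells to give MSE of order $1/N$. The cost of this depth rules out the rate $1/n$. Adding a fixed number of further depths does not recover it.

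**Theorem 2.** *Let $s>0$, $g''(1)\ne0$ and $K\ge1$, and put $\beta=(s+2)^{-K}/(4s+4)$. For all sufficiently large $n$, every design with cost at most $n$ and at most $K$ distinct depths has $\mathcal M(\mathcal D)\ge n^{-1+\beta}$.*

## III. Ensemble Estimation

### A. Optimal MSE Rate

Let $\mathcal M^*(n)$ be the infimum of $\mathcal M(\mathcal D)$ over all designs of cost at most $n$. The following is our main result.

**Theorem 3.** *Let $s>d/4$ and $g''(1)\ne0$. Then*
$$\mathcal M^*(n)\asymp\begin{cases}n^{-1},& s>1+d/4,\\[2pt] n^{-8s/(4s+d+4)},& s<1+d/4.\end{cases}$$
*If $s=1+d/4$, then $c/n\le\mathcal M^*(n)\le C(\ln n)^4/n$.*

*The upper bounds use the depths $1,4,16,\dots,4^J$ with $J=O(\ln n)$, and do not need $g''(1)\ne0$. The lower bound $\mathcal M^*(n)\ge c\,(n^{-1}+n^{-8s/(4s+d+4)})$ holds for every $s>0$.*

The rest of this section constructs the estimator.

### B. Finding the Weights

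We first write $G$ as a weighted combination of the simpler functionals
$$I(z)=\int\frac{dQ}{z-r},\qquad z=x+iy\in\Omega:=[-1,\epsilon_\infty+1]\times(0,1].$$
Let $k=\lceil2s\rceil+6$. Extend $g$ to a function supported in $[-1,\epsilon_\infty+1]$ with comparable $C^{k+1}$ norm. Take a smooth even cutoff $\vartheta$ that is supported in $[-1,1]$ and equals one near zero. Set
$$\tilde g(x+iy)=\vartheta(y)\sum_{l=0}^k\frac{g^{(l)}(x)(iy)^l}{l!},\qquad \lambda_g=-\frac1\pi(\partial_x+i\partial_y)\tilde g .$$
The sum telescopes under $\partial_x+i\partial_y$. Apply the Cauchy–Pompeiu formula to $\tilde g$ at the real point $r$. The two half planes give conjugate contributions, so
$$G(P,Q)=\operatorname{Re}\int_\Omega\lambda_g(z)I(z)\,dx\,dy,\qquad |\lambda_g(z)|\le C\|g\|_{C^{k+1}}\,y^k. \tag{2}$$

Fix $z\in\Omega$. Put $R=\epsilon_\infty+2$, $w=-i(z-r)/R$ and $\rho=y/R$. On $\mathcal S$ we have $|w|\le1$ and $\operatorname{Re}w=\rho$. Also $I(z)=(-i/R)\int w^{-1}dQ$. For any $u,u'\in L^2(Q)$,
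$$\int(u+u'-wuu')\,dQ=\int w^{-1}dQ-\int w\,(u-w^{-1})(u'-w^{-1})\,dQ. \tag{3}$$
The left side is linear in $(P,Q)$, because $w\,dQ=-i(z\,dQ-dP)/R$. It therefore suffices to fit $1/w$ twice and then estimate linear functionals.

### C. The Estimator

For a cell of depth $t$ and a trigonometric polynomial $\psi(x)=\sum_{\omega\in\mathbb Z^p}\hat\psi(\omega)e^{i\omega\cdot x}$, define
$$\boldsymbol\xi[\psi]=\sum_\omega\hat\psi(\omega)\prod_{l=1}^{\mathbf M}\Big(1+\frac{i\,\omega\cdot\mathbf W_l}{t}\Big).$$
Lemma 1 shows that $\boldsymbol\xi[\psi]$ is unbiased for $\psi(\mathbf X)$ under every read law in $\mathcal A.0$.

We apply $\boldsymbol\xi$ to localized functions on the torus $(\mathbb R/2\pi\mathbb Z)^p$. Let $\chi$ be real, smooth and even, equal to one on $[-1,1]^p$, and supported in $(-2,2)^p$. Let $\Lambda_j$ be the uniform grid with $2^{j+2}$ points per coordinate. Different levels $j$ are treated as disjoint index sets. For $a\in\Lambda_j$ put
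$$\psi_a(x)=\frac1{|\Lambda_j|}\sum_\omega\chi(2^{-j}\omega)e^{i\omega\cdot(x-a)},\qquad h_a(x)=\big(1+2^j\operatorname{dist}(x,a)\big)^{-p-1}.$$
Each $\psi_a$ is real. Every $\psi$ with frequencies in $[-2^j,2^j]^p$ equals $\sum_{a\in\Lambda_j}\psi(a)\psi_a$.

The derivatives of $\omega^\alpha\chi(\omega)$ up to order $p+1$ are bounded by $CC_1^{|\alpha|}$ for some $C_1\ge1$. Poisson summation then gives, for every multi-index $\alpha$,
$$|D^\alpha\psi_a|\le C(C_12^j)^{|\alpha|}h_a,\qquad \sum_{a\in\Lambda_j}h_a\le C. \tag{4}$$

The estimator has an integer parameter $T\ge1$. Let $J$ be the largest integer with $2^{2Js}\le T$. Given depths $t_0,\dots,t_J$, put $C_0=4pC_1^2$ and
$$L_j=e^{C_04^j/t_j},\qquad \pi_j=\frac1{(1+j)^2}+\frac1{(1+J-j)^2}+\frac1{1+J},$$
$$\sigma_j=2^{-js}\pi_j^{-1/2},\qquad n_j=\big\lceil T\,2^{j(d/2-2s)}L_j^2\pi_j^{-3}\big\rceil .$$
Note that $\sum_j\pi_j\le5$.

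A *batch* consists of $n_j$ cells of depth $t_j$ from each population, for each $j\le J$. We write $\hat{\mathbf P}_j[\psi]$ and $\hat{\mathbf Q}_j[\psi]$ for the averages of $\boldsymbol\xi[\psi]$ over the level $j$ cells of a batch. The estimator uses four groups of $T$ batches.

**Algorithm 1.**

1. For each $Q$-cell in the first group, compute $\tilde{\mathbf X}=t_j^{-1}\sum_l\mathbf W_l$. For $a\in\Lambda_j$, let $m_a$ be $2^{-jd}$ plus the average of $h_a(\tilde{\mathbf X})$ over the $Tn_j$ such cells of level $j$. Define the features $\phi_a=\sigma_jm_a^{-1/2}\psi_a$.
2. For $z\in\Omega$ and each remaining batch, form the vector and symmetric matrix
$$\hat{\mathbf b}_a=\hat{\mathbf Q}_j[\phi_a],\qquad \hat{\mathbf A}_{aa'}=-\frac iR\big(z\hat{\mathbf Q}_l[\phi_a\phi_{a'}]-\hat{\mathbf P}_l[\phi_a\phi_{a'}]\big),$$
where $a\in\Lambda_j$, $a'\in\Lambda_{j'}$ and $l=\max(j,j')$.
3. Using one new batch of the second group at each step, run
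$$\boldsymbol\theta_0=0,\qquad \boldsymbol\theta_{l+1}=\boldsymbol\theta_l+\gamma(\hat{\mathbf b}-\hat{\mathbf A}\boldsymbol\theta_l).$$
Here $\gamma=\rho/C_2$, with $C_2\ge1$ the constant in (10). Let $\hat{\boldsymbol\theta}=T^{-1}\sum_{l<T}\boldsymbol\theta_l$. Obtain $\hat{\boldsymbol\theta}'$ in the same way from the third group.
4. Average $\hat{\mathbf b}^\top(\hat{\boldsymbol\theta}+\hat{\boldsymbol\theta}')-\hat{\boldsymbol\theta}^\top\hat{\mathbf A}\hat{\boldsymbol\theta}'$ over the fourth group. Multiply by $-i/R$ and project onto the disc of radius $1/y$ about zero. Call the result $\hat{\mathbf I}(z)$.
5. Return $\hat{\mathbf G}=\operatorname{Re}\int_\Omega\lambda_g\hat{\mathbf I}\,dx\,dy$.

The same data are used for all $z$, and only the last step depends on $g$.

### D. Uniform Convergence Rates

**Theorem 4.** *Let $s>d/4$ and $\tau=(s-d/4)/2$. Suppose that*
$$L_j\le e^{C_0}2^{\tau j}\quad\text{for all } j\le J. \tag{5}$$
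*Then, uniformly under $\mathcal A.0$–$\mathcal A.3$,*
$$\mathbb E\Big[\sup_{\|g\|_{C^{k+1}}\le1}\big(\hat{\mathbf G}-G(P,Q)\big)^2\Big]\le\frac C{T^2}.$$

The upper bounds in Theorems 1 and 3 follow by counting cells and reads (Appendix C).

### E. Proof Sketches

There are two obstacles to Theorem 4. The Gram matrix of the features may be singular, since $Q$ is arbitrary, and the read noise does not vanish in the singular directions. Also, a single fit may be too noisy in $L^2(Q)$ for the Cauchy–Schwarz inequality to control the remainder in (3).

We instead measure a random vector by the Hilbert–Schmidt norm of its second moment matrix. This controls the pairing of two independent vectors. It assigns size $D^{1/4}$, rather than $D^{1/2}$, to white noise in $D$ dimensions. The recursion is stable in this norm without any lower bound on the Gram matrix. Level $j$ then needs about $T^22^{j(d/2-2s)}$ cells, each costing $4^j$ reads. These costs are summable when $s>1+d/4$.

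For the lower bounds, integration by parts shows that a cell of depth $t$ retains at most a fraction $Ct/B^2$ of the information about a perturbation of frequency $B$. This bound is linear in $t$, so it applies to all designs of a given cost.

## IV. Bounds on the Bayes Error Rate

For equal class probabilities, the Henze–Penrose divergence $D$ has generator $g(r)=(r-1)^2/(2(r+1))$. The Bayes error lies between $(1-\sqrt D)/2$ and $(1-D)/2$ [2]. This $g$ is smooth and $g''(1)=1/2$, so Theorems 1–3 apply.

Under $\mathcal A.0$–$\mathcal A.3$ with $s>1+d/4$, the upper bound for the true expression profiles can thus be estimated with MSE $O(1/n)$ from $n$ reads, without imputation. The same holds for the lower bound when $D$ is bounded away from zero. The required smoothness depends on the dimension of the set of cell states. The number of genes affects only the constants.

## V. Conclusion

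We determined the minimax rate for smooth $f$-divergences under a read budget, for bounded likelihood ratios of smoothness $s>d/4$, with a logarithmic gap only at $s=1+d/4$. Above that threshold an ensemble of depths gives the parametric rate, and a bounded number of depths does not. We have not determined the rate for $s\le d/4$. Nor have we treated sequential designs, in which the depth of a cell may depend on earlier reads.

## Appendix A: Preliminary Lemmas

**Lemma 1.** *For a cell of depth $t_j$ and state $x$, $\mathbb E\,\boldsymbol\xi[\psi]=\psi(x)$. If $|D^\alpha\psi(x)|\le(2C_12^j)^{|\alpha|}h(x)$ for all $\alpha$, then $\mathbb E|\boldsymbol\xi[\psi]|^2\le L_jh(x)^2$.*

*Proof.* Write $t=t_j$ and $V=\mathbb E\mathbf W\mathbf W^\top$, so that $0\preceq V\preceq I$. Let $\boldsymbol\xi_\omega$ be the product in the definition of $\boldsymbol\xi$. The Poisson generating function gives
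$$\mathbb E\boldsymbol\xi_\omega=e^{i\omega\cdot x},\qquad \mathbb E\boldsymbol\xi_\omega\overline{\boldsymbol\xi_{\omega'}}=\exp\big(i(\omega-\omega')\cdot x+\omega^\top V\omega'/t\big).$$
Expanding $\exp(\omega^\top V\omega'/t)$ yields
$$\mathbb E|\boldsymbol\xi[\psi]|^2=\sum_{l\ge0}\frac{\langle V^{\otimes l}\nabla^l\psi(x),\nabla^l\psi(x)\rangle}{l!\,t^l}\le h(x)^2\sum_{l\ge0}\frac{p^l(2C_12^j)^{2l}}{l!\,t^l}=L_jh(x)^2.\qquad\blacksquare$$

**Lemma 2.** *Let $s>d/4$. The weights always satisfy $m_a\ge2^{-jd}$ and $\sum_{a\in\Lambda_j}(m_a-2^{-jd})\le C$. With probability at least $1-C/T^2$,*
$$\int h_a\,dQ\le CL_jm_a\quad\text{for all } j\le J,\ a\in\Lambda_j. \tag{6}$$

*Proof.* The first claims follow from the definition and (4). Given $\mathbf X$, we have $\mathbb E|\tilde{\mathbf X}-\mathbf X|^2\le1/t_j$. So with conditional probability at least $3/4$,
$$h_a(\mathbf X)\le(1+2^{j+1}t_j^{-1/2})^{p+1}h_a(\tilde{\mathbf X})\le CL_jh_a(\tilde{\mathbf X}).$$
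Hence $\int h_a\,dQ\le CL_j\mu_a$, where $\mu_a=\mathbb Eh_a(\tilde{\mathbf X})$.

If $\mu_a\le2^{-jd}$, then $\mu_a\le m_a$. Otherwise, since $0\le h_a\le1$, the Chernoff bound gives $\mu_a\le2m_a$ except with probability $\exp(-Tn_j2^{-jd}/8)$. Here
$$Tn_j2^{-jd}\ge cT^22^{-J(2s+d/2)}\ge cT^{1-d/(4s)}.$$
A union bound over the $O(T^{p/(2s)})$ indices finishes the proof. $\blacksquare$

For a coefficient vector $\theta$, write $\Phi\theta=\sum_a\theta_a\phi_a$. Put $H=\rho^{-s-2}\ge1$.

**Lemma 3.** *There is a vector $\theta^*$ with $|\theta^*|\le CH$ and $\|\Phi\theta^*-1/w\|^2\le CH^2/T$.*

*Proof.* On $[-2,2]^p$ we have $|w|\ge\rho$, so $1/w$ has Hölder norm at most $CH$. Multiplying by a fixed cutoff gives a periodic function $F$ that equals $1/w$ on $\mathcal S$ and obeys the same bound.

Let $U_j$ be the Fourier multiplier $\chi(2^{1-j}\omega)$, with $U_{-1}=0$, and let $\Delta_j=U_j-U_{j-1}$. We use the standard Littlewood–Paley estimates
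$$\|\Delta_jF\|_\infty\le CH2^{-js},\qquad \|\Delta_jf\|_{L^q(dx)}\le C_m2^{-jm}\max_{|\alpha|\le m}\|D^\alpha f\|_{L^q(dx)}, \tag{7}$$
valid for integers $m\ge0$ and $q\in\{2,\infty\}$.

Choose cutoffs $\chi_l$ that equal one on $\mathcal S$, vanish outside its $2^{-l}$-neighborhood, and satisfy $|D^\alpha\chi_l|\le C_\alpha2^{l|\alpha|}$. Put $F_l=\chi_l\Delta_lF$ and $\tilde F=\sum_{l\ge0}F_l$. Then $\tilde F=F$ on $\mathcal S$. Bernstein's inequality gives $|D^\alpha F_l|\le C_\alpha H2^{l(|\alpha|-s)}$. By $\mathcal A.3$, the support of $F_l$ has volume at most $C2^{l(d-p)}$.

Apply (7) to $F_l$, with $m=0$ when $l\ge j$ and with a fixed $m>s+p$ when $l<j$. Summing over $l$ gives
$$\|\Delta_j\tilde F\|_\infty\le CH2^{-js},\qquad \|\Delta_j\tilde F\|_{L^2(dx)}^2\le CH^22^{-2js}2^{j(d-p)}.$$
For $a\in\Lambda_j$ let $\beta_a=\Delta_j\tilde F(a)$. Then $|\beta_a|\le CH2^{-js}$, and the discrete Parseval identity gives $\sum_{a\in\Lambda_j}|\beta_a|^2\le CH^22^{-2js}2^{jd}$.

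Set $\theta_a^*=\beta_am_a^{1/2}/\sigma_j$. By the first part of Lemma 2,
$$|\theta^*|^2\le CH^2\sum_j2^{-2js}\sigma_j^{-2}=CH^2\sum_j\pi_j\le CH^2.$$
Finally, $\Phi\theta^*=U_J\tilde F$, which is uniformly within $CH2^{-Js}\le CHT^{-1/2}$ of $\tilde F$. $\blacksquare$

For a square integrable random vector $\mathbf v$ in a finite-dimensional complex Hilbert space, define
$$[\![\mathbf v]\!]=\|\mathbb E\mathbf v\mathbf v^*\|_{\mathrm{HS}}^{1/2}.$$
For deterministic $v$ this is $|v|$. Part (d) below is a form of the Cauchy–Schwarz inequality of operator space theory [21]. We include its short proof.

**Lemma 4.**

*(a) $[\![\mathbf u+\mathbf v]\!]\le[\![\mathbf u]\!]+[\![\mathbf v]\!]$.*

*(b) If $\mathbb E\mathbf u\mathbf v^*=0$, then $[\![\mathbf u+\mathbf v]\!]^2\le[\![\mathbf u]\!]^2+[\![\mathbf v]\!]^2$.*

*(c) If $\mathbf u$ and $\mathbf v$ are independent, then $\mathbb E|\langle\mathbf u,\mathbf v\rangle|^2\le[\![\mathbf u]\!]^2[\![\mathbf v]\!]^2$. The same holds for the bilinear pairing.*

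*(d) If the random matrix $\mathbf B$ is independent of $\mathbf v$, then*
$$[\![\mathbf B\mathbf v]\!]\le\big(\|\mathbb E\mathbf B^*\mathbf B\|\,\|\mathbb E\mathbf B\mathbf B^*\|\big)^{1/4}[\![\mathbf v]\!].$$

*Proof.* For $0<\lambda<1$ we have $(u+v)(u+v)^*\preceq uu^*/\lambda+vv^*/(1-\lambda)$. The Hilbert–Schmidt norm is monotone on positive semidefinite matrices, so optimizing $\lambda$ gives (a). In (b) the second moment matrices add. In (c) the left side is the trace of the product of the two second moment matrices, and conjugation preserves $[\![\cdot]\!]$.

For (d), diagonalize $\mathbb E\mathbf v\mathbf v^*=\sum_lx_le_le_l^*$ and $\mathbb E\mathbf B\mathbf v\mathbf v^*\mathbf B^*=\sum_my_mf_mf_m^*$. Then $y_m=\sum_lq_{ml}x_l$, where $q_{ml}=\mathbb E|\langle\mathbf Be_l,f_m\rangle|^2$. The row sums of $q$ are at most $\|\mathbb E\mathbf B\mathbf B^*\|$, and its column sums are at most $\|\mathbb E\mathbf B^*\mathbf B\|$. Schur's test gives the claim. $\blacksquare$

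## Appendix B: Proof of Theorem 4 (Uniform MSE)

Fix $z\in\Omega$. In Steps 1–4 we condition on the first group of batches and assume (6). By Lemma 1, $\hat{\mathbf b}$ and $\hat{\mathbf A}$ have means
$$b=\int\phi\,dQ,\qquad A=\int w\,\phi\phi^\top dQ.$$
Let $\kappa_j=\sigma_j2^{jd/4}L_j^{1/2}$. Condition (5) and the definition of $n_j$ give
$$\sum_j\kappa_j\le C,\qquad \kappa_j(L_j/n_j)^{1/2}\le\pi_jT^{-1/2}. \tag{8}$$

For $\theta$ supported on level $j$, put $h_\theta=\sum_{a\in\Lambda_j}|\theta_a|m_a^{-1/2}h_a$. The Cauchy–Schwarz inequality, (4) and Lemma 2 give
$$\|h_\theta\|^2\le CL_j|\theta|^2,\qquad \sum_{a\in\Lambda_j}h_a^2/m_a\le C2^{jd}. \tag{9}$$
In particular, as a map into $L^2(Q)$,
$$\|\Phi\|^2\le C\sum_j\sigma_j^2L_j\le C_2, \tag{10}$$
where $C_2\ge1$ depends only on the parameters of the model.

**Step 1: the noise in one batch.** We claim that for any $\mathbf v$ independent of the batch,
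$$[\![\hat{\mathbf b}-b]\!]\le CT^{-1/2},\qquad [\![(\hat{\mathbf A}-A)\mathbf v]\!]\le CT^{-1/2}[\![\mathbf v]\!]. \tag{11}$$

Let $\mathbf E_{jj'}$ be the block of $\hat{\mathbf A}-A$ with rows at level $j$ and columns at level $j'$, and let $l=\max(j,j')$. Take a deterministic $\theta$ supported on level $j'$. Coordinate $a$ of $\mathbf E_{jj'}\theta$ is a combination, with bounded coefficients, of the centered averages $\hat{\mathbf P}_l[\phi_a\Phi\theta]$ and $\hat{\mathbf Q}_l[\phi_a\Phi\theta]$.

By (4) and the Leibniz rule, Lemma 1 applies at level $l$ with $h=C\sigma_j\sigma_{j'}m_a^{-1/2}h_ah_\theta$. Summing over $a$, and using $P\le\epsilon_\infty Q$ and (9), we get
$$\|\mathbb E\mathbf E_{jj'}^*\mathbf E_{jj'}\|\le C\frac{L_l}{n_l}\sigma_j^2\sigma_{j'}^2\,2^{jd}L_{j'}.$$
Since $\mathbf E_{jj'}^\top=\mathbf E_{j'j}$, the same bound with $j$ and $j'$ exchanged holds for $\|\mathbb E\mathbf E_{jj'}\mathbf E_{jj'}^*\|$. Regard each block as a matrix on the full space by padding with zeros. Lemma 4(d) gives
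$$[\![\mathbf E_{jj'}\mathbf v]\!]\le C\kappa_j\kappa_{j'}(L_l/n_l)^{1/2}[\![\mathbf v]\!].$$
Summing over $j$ and $j'$ with (8) proves the second bound in (11).

Similarly, the covariance matrix of the level $j$ part of $\hat{\mathbf b}$ has trace at most $C(L_j/n_j)\sigma_j^22^{jd}$ and operator norm at most $C(L_j/n_j)\sigma_j^2L_j$. Its squared Hilbert–Schmidt norm is at most the product of these. So this level contributes at most $C\kappa_j(L_j/n_j)^{1/2}$ to $[\![\hat{\mathbf b}-b]\!]$, and (8) proves the first bound.

**Step 2: the mean of the recursion.** Let $\bar\theta_l=\mathbb E\boldsymbol\theta_l$ and $e_l=\Phi\bar\theta_l-1/w$. Let $e^*=\Phi\theta^*-1/w$, with $\theta^*$ from Lemma 3. Each batch is independent of the current iterate, so $\bar\theta_{l+1}=\bar\theta_l-\gamma\Phi^*(we_l)$. Using $\operatorname{Re}w=\rho$, $|w|\le1$ and $\gamma\|\Phi\|^2\le\rho$,
$$\begin{aligned}|\bar\theta_{l+1}-\theta^*|^2&\le|\bar\theta_l-\theta^*|^2-\gamma\rho\|e_l\|^2+2\gamma\|e_l\|\|e^*\|\\&\le|\bar\theta_l-\theta^*|^2-\tfrac12\gamma\rho\|e_l\|^2+2\|e^*\|^2.\end{aligned}$$
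Summing and applying Lemma 3 gives
$$\max_{l\le T}|\bar\theta_l|\le CH,\qquad \|\Phi\,\mathbb E\hat{\boldsymbol\theta}-1/w\|^2\le\frac1T\sum_{l<T}\|e_l\|^2\le\frac{CH^2}{\rho^2T}. \tag{12}$$

**Step 3: the fluctuation of the recursion.** Let $M=I-\gamma A$. The same calculation gives $|Mv|^2\le|v|^2-\gamma\rho\|\Phi v\|^2$ for every $v$. Hence $\|M\|\le1$ and $\sum_{l\ge0}\|\Phi M^lv\|^2\le|v|^2/(\gamma\rho)$. By Cauchy–Schwarz,
$$\Big\|\frac1T\,\Phi\sum_{l<m}M^l\Big\|^2\le\frac1{\gamma\rho T}\qquad(m\le T). \tag{13}$$

Let $\boldsymbol\zeta_l=\gamma\{(\hat{\mathbf b}-b)-(\hat{\mathbf A}-A)\boldsymbol\theta_l\}$ be the noise at step $l$. These are martingale differences, and
$$\boldsymbol\theta_m-\bar\theta_m=\sum_{l<m}M^{m-1-l}\boldsymbol\zeta_l. \tag{14}$$
Put $Z_m=\sum_{l<m}[\![\boldsymbol\zeta_l]\!]^2$. Lemma 4(b,d) gives $[\![\boldsymbol\theta_m-\bar\theta_m]\!]^2\le Z_m$. By (11) and (12),
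$$Z_{m+1}\le Z_m+\frac CT(H^2+Z_m).$$
Therefore $Z_T\le CH^2$ and $[\![\hat{\boldsymbol\theta}]\!]\le CH$.

Now average (14) over $m<T$ and apply $\Phi$. Each $\boldsymbol\zeta_l$ is multiplied by an operator of the form in (13). Thus $[\![\Phi(\hat{\boldsymbol\theta}-\mathbb E\hat{\boldsymbol\theta})]\!]^2\le Z_T/(\gamma\rho T)$. Together with (12), this yields
$$[\![\Phi\hat{\boldsymbol\theta}-1/w]\!]^2\le\frac{CH^2}{\rho^2T}. \tag{15}$$
The independent copy $\hat{\boldsymbol\theta}'$ satisfies the same bounds.

**Step 4: pairing the two fits.** By (3), the average formed in step 4 of Algorithm 1 differs from $\int w^{-1}dQ$ by the sum of two terms. The first is
$$-\int w\,(\Phi\hat{\boldsymbol\theta}-1/w)(\Phi\hat{\boldsymbol\theta}'-1/w)\,dQ.$$
By Lemma 4(c,d) and (15), its second moment is at most $CH^4/(\rho^4T^2)$.

The second term is the average over $T$ batches of
$$(\hat{\mathbf b}-b)^\top(\hat{\boldsymbol\theta}+\hat{\boldsymbol\theta}')-\hat{\boldsymbol\theta}^\top(\hat{\mathbf A}-A)\hat{\boldsymbol\theta}'.$$
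Given the two fits, these summands are independent and centered. By Lemma 4(c) and (11), each has second moment at most $CH^4/T$. Their average therefore has second moment at most $CH^4/T^2$.

**Step 5: the weighted combination.** Since $|I(z)|\le1/y$, the projection cannot increase the error. If (6) fails, which has probability at most $C/T^2$, the error is at most $2/y$. Hence, unconditionally,
$$\big(\mathbb E|\hat{\mathbf I}(z)-I(z)|^2\big)^{1/2}\le Cy^{-2s-6}/T,$$
with $C$ independent of $z$. By (2), the supremum of $|\hat{\mathbf G}-G|$ over $\|g\|_{C^{k+1}}\le1$ is at most $C\int_\Omega y^k|\hat{\mathbf I}-I|\,dx\,dy$. Since $k\ge2s+6$, Minkowski's inequality completes the proof. $\blacksquare$

## Appendix C: Upper Bounds in Theorems 1 and 3

We have $T2^{-2js}\ge1$ for $j\le J$, so rounding changes each $n_j$ by at most a constant factor.

*Theorem 3.* Take $t_j=4^j$. Then $L_j=e^{C_0}$ and (5) holds. The cost of Algorithm 1 is at most
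$$CT^2\sum_{j\le J}2^{j(d/2+2-2s)}\pi_j^{-3}.$$
There are three cases.

- If $s>1+d/4$, use $\pi_j^{-3}\le(1+j)^6$. The cost is $O(T^2)$.
- If $s<1+d/4$, use $\pi_j^{-3}\le(1+J-j)^6$. The cost is $O(T^22^{J(d/2+2-2s)})=O(T^{(4s+d+4)/(4s)})$.
- If $s=1+d/4$, use $\pi_j^{-3}\le(1+J)^3$. The cost is $O(T^2(\ln T)^4)$.

Choose $T$ as large as the budget allows and apply Theorem 4.

*Theorem 1.* Take $t_j=t$ for all $j$, and require $T\le(c_1t\ln t)^s$ with $c_1=\tau/(2C_0)$. Then $4^J\le c_1t\ln t$. If $4^j\le t$, we have $L_j\le e^{C_0}$. Otherwise $L_j\le t^{\tau/2}\le2^{\tau j}$. So (5) holds. The number of cells used is at most
$$CT^2\sum_j2^{j(d/2-2s+2\tau)}(1+j)^6\le CT^2.$$
We may therefore take $T\asymp\min\{N^{1/2},(t\ln t)^s\}$. Since $\ln t\ge\varepsilon\ln N$, Theorem 4 gives the first upper bound. For the second, take $t=(n\ln n)^{1/(2s+1)}/\ln n$ and $N=\lfloor n/(2t)\rfloor$. $\blacksquare$

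## Appendix D: Lower Bounds in Theorems 1–3

We work in the sequencing model, with $Q$ uniform on $[\frac1{4d},\frac1{2d}]^d\times\{0\}^{p-d}$. This satisfies $\mathcal A.3$. We take $r=1+f$, where $\int f\,dQ=0$ and $f$ has Hölder norm at most $c_0$. The constant $c_0\le1/2$ is chosen so small that $\mathcal A.1$ and $\mathcal A.2$ hold, and that $g''/g''(1)\in[1/2,2]$ on $[1-c_0,1+c_0]$.

The $Q$-cells have the same law under all of these hypotheses. Let $\mathbf Y$ be the reads of a $P$-cell of depth $t$. Their likelihood ratio against the hypothesis $f=0$ is $1+\Pi_tf$, where $\Pi_tf=\mathbb E_Q[f(\mathbf X)\mid\mathbf Y]$. Define
$$\mathcal I_t(f)=\mathbb E_Q(\Pi_tf)^2\le\|f\|^2,$$
and let $\mathcal I(f)$ be the sum of $\mathcal I_t(f)$ over the $P$-cells of the design.

**Lemma 5.** *Let $f=\partial_1^mF$, where $m\ge1$ and $F\in C^m$ vanishes near the two faces of the cube on which $x_1$ is constant. Then $\int f\,dQ=0$, and*
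$$\mathcal I_t(f)\le m!\,(vt)^m\|F\|^2,\qquad v=4d+2.$$

*Proof.* The first claim follows by integrating in $x_1$. Let $q_x(Y)$ be the probability of the read sequence $Y$ in state $x$. Direct summation gives
$$\sum_Y\frac{q_{x+he_1}(Y)\,q_{x+h'e_1}(Y)}{q_x(Y)}=e^{thh'v(x)},\qquad v(x)=\frac1{x_1}+\frac1{1-\sum_lx_l}\le v.$$
Comparing coefficients of $(hh')^m$ shows that $\sum_Y(\partial_1^mq_x)^2/q_x=m!\,(tv(x))^m$. Integration by parts and Cauchy–Schwarz now give
$$\mathcal I_t(f)=\sum_Y\frac{\big(\int F\,\partial_1^mq_x(Y)\,dQ\big)^2}{\int q_x(Y)\,dQ}\le\int F^2\sum_Y\frac{(\partial_1^mq_x(Y))^2}{q_x(Y)}\,dQ,$$
which proves the bound. $\blacksquare$

We use the standard testing bound [22, Ch. 2]. Suppose that the values of $G$ under two priors are separated by $\Delta$, and that the two laws of the data have Kullback–Leibler divergence at most $C$. Then the minimax MSE is at least $c\Delta^2$.

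Compare $r=1+f$ with $r=1+(1-\delta)f$, where $0<\delta\le1$. The divergence of the data is at most $2\delta^2\mathcal I(f)$. Since $\int f\,dQ=0$, the derivative of $\int g(1+uf)\,dQ$ in $u\in(0,1]$ has constant sign and size at least $cu\|f\|^2$. The values of $G$ thus differ by at least $c\delta\|f\|^2$. Optimizing $\delta$ gives
$$\mathcal M(\mathcal D)\ge c\|f\|^4\min\{1,1/\mathcal I(f)\}. \tag{16}$$
For a fixed nonzero $f$ as in Lemma 5 with $m=1$, we obtain
$$\mathcal M(\mathcal D)\ge c/n\qquad\text{and}\qquad\mathcal M(\mathcal D)\ge c/N \tag{17}$$
whenever the design has cost at most $n$ and at most $N$ cells from $P$, with $n,N\ge1$.

### A. Arbitrary Designs

We use a prior with random signs, as in [4]. Let $B=\lceil n^{2/(4s+d+4)}\rceil$, and divide the cube into $B^d$ equal subcubes. In subcube $l$ place a rescaled copy $F_l$ of a fixed smooth bump, with height $c'B^{-s-1}$. Put $f_l=\partial_1F_l$. For signs $\eta\in\{-1,1\}^{B^d}$ let $f_\eta=\sum_l\eta_lf_l$.

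If $c'$ is small, every $f_\eta$ has Hölder norm at most $c_0$. Also $\|f_\eta\|^2\asymp B^{-2s}$. By Taylor's theorem, $|G-g(1)|\ge cB^{-2s}$ under every $f_\eta$.

For a cell of depth $t$, let $\Gamma_t$ be the matrix with entries $\mathbb E_Q[\Pi_tf_l\,\Pi_tf_{l'}]$. Let $\Gamma$ be the sum of these matrices over the $P$-cells. The $F_l$ have disjoint supports. Applying Lemma 5 with $m=1$ to their linear combinations gives
$$0\preceq\Gamma\preceq CnB^{-2s-2-d}I.$$
Let $\eta,\eta'$ be independent uniform sign vectors. The $\chi^2$ divergence of the mixture from the hypothesis $f=0$ satisfies
$$1+\chi^2=\mathbb E\prod_{\text{cells}}(1+\eta^\top\Gamma_t\eta')\le\mathbb Ee^{\eta^\top\Gamma\eta'}\le\mathbb Ee^{|\Gamma\eta|^2/2}\le\exp\big(Cn^2B^{-4s-4-d}\big)\le C.$$
The first inequality uses that each factor is nonnegative, being the mean of a product of likelihood ratios.

The testing bound gives $\mathcal M(\mathcal D)\ge cB^{-4s}$. Together with (17), this completes the proof of Theorem 3. $\blacksquare$

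### B. Designs with Few Depths

**Lemma 6.** *Let $\mathcal D$ have cost at most $n$, and let $N(u)$ be its number of $P$-cells of depth greater than $u$. For large $n$ and every $u\ge(\ln n)^3$,*
$$\mathcal M(\mathcal D)\ge c\min\Big\{(u\ln n)^{-2s},\ \frac{(u\ln n)^{-s}}{N(u)}\Big\}.$$

*Proof.* Let $m=\lceil\ln n\rceil$ and $B^2=evum$, so that $B\ge m^2$. Choose a cutoff $\vartheta_m$ supported inside $(\frac1{4d},\frac1{2d})$ and equal to one on the middle third, with
$$|\vartheta_m^{(l)}|\le(Cm)^l\qquad(l\le m+\lceil s\rceil).$$
It can be obtained by convolving an indicator with $m+\lceil s\rceil+1$ uniform densities of width $c/m$. Put
$$F=c'B^{-s-m}\vartheta_m(x_1)\cos(Bx_1),\qquad f=\partial_1^mF.$$
For $l\le\lceil s\rceil$, the Leibniz rule gives
$$|\partial_1^lf|\le c'B^{-s-m}(B+Cm)^{m+l}\le Cc'B^{l-s}.$$
So $f$ has Hölder norm at most $c_0$ when $c'$ is small. On the middle third, $f$ is a sinusoid of amplitude $c'B^{-s}$. Hence $\|f\|^2\asymp B^{-2s}$.

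For a cell of depth $t\le u$, Lemma 5 gives
$$\mathcal I_t(f)\le(mvt/B^2)^m=(t/(eu))^m\le t/n.$$
Every other cell has $\mathcal I_t(f)\le\|f\|^2$. Thus $\mathcal I(f)\le1+CN(u)B^{-2s}$, and (16) finishes the proof. $\blacksquare$

*Lower bounds in Theorem 1.* The term $1/N$ comes from (17). If $N^\varepsilon\le t\le N^2$, apply Lemma 6 with $n=2Nt$ and $u=t$. Then $N(u)=0$ and $\ln n\asymp\ln N$, which gives the term $(t\ln N)^{-2s}$. If $t>N^2$, that term is at most $1/N$.

Now consider any design with a single depth $t$ and cost at most $n$. Apply (17), and apply Lemma 6 with $u=\max\{t,(\ln n)^3\}$. This gives
$$\mathcal M(\mathcal D)\ge c\max\big\{t/n,\ (u\ln n)^{-2s}\big\}\ge c\,(n\ln n)^{-2s/(2s+1)}.\qquad\blacksquare$$

*Proof of Theorem 2.* Suppose that $\mathcal M(\mathcal D)<n^{-1+\beta}$, and let $n^\beta\le u\le n^{1/(4s)}$. Since $\beta\le1/4$, we have $c(u\ln n)^{-2s}>n^{-1+\beta}$ for large $n$. Lemma 6 therefore forces
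$$N(u)\ge cn^{1-\beta}(u\ln n)^{-s}.$$
The shallowest of these $N(u)$ cells has depth at most
$$n/N(u)\le Cn^\beta(u\ln n)^s\le u^{s+2}.$$
So the design has a depth in $(u,u^{s+2}]$. Taking $u=n^{\beta(s+2)^l}$ for $l=0,\dots,K$ gives $K+1$ disjoint intervals, each containing a depth. This contradicts the assumption on $\mathcal D$. $\blacksquare$
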